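# Noise Inputs as a Bandwidth: Optimal Model-free Prediction with Interpolating Networks in the Kernel Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu and Politis proposed to append $p$ simulated noise coordinates to each covariate, fit a Deep Neural Network (DNN) by least squares, and predict by resampling the noise. We determine what this procedure estimates when a wide ReLU network is trained to interpolation in the neural tangent kernel regime. Throughout, the noise is uniform, and the covariate has a density bounded above and below on a $d$-dimensional cube or closed manifold.

Without noise inputs, such interpolants are known to be inconsistent. We prove that one noise coordinate makes the noise-averaged prediction consistent whenever the response is square integrable. For bounded conditional variance and Sobolev smoothness $\beta=p/2$, the prediction attains the minimax risk $n^{-2\beta/(2\beta+d)}$. There is no penalty, early stopping or logarithmic loss, and the choice $p=2\beta$ depends on neither $n$ nor $d$.

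We also find the limit law of the resampled outputs. It is a universal transform of the true conditional law, and differs from it for bounded, nondegenerate responses. For bounded responses with a conditional density that is smooth in the covariate, fitting indicators instead recovers the conditional distribution at the minimax rate. With $p\ge2$ and additional smoothness, this yields pertinent prediction intervals.

## 1 Introduction

Suppose that we observe i.i.d. pairs $\{(X_i,Y_i)\}_{i=1}^n$ and wish to predict $Y_f$ given $X_f=x_f$. The $L_2$ optimal point prediction is $m(x_f)=\mathbb E(Y\mid X=x_f)$. A Prediction Interval (PI) also requires the conditional distribution function $F(\cdot\mid x_f)$, and it should account for the error of estimation. The Model-free principle of Politis (2015) pursues these goals without assuming a regression equation.

Wu and Politis (2024) proposed a simple implementation, called Deep Limit Model-free (DLMF) prediction. One simulates a $p$-dimensional reference variable $Z_i$ for each observation and trains a DNN $\widehat H$ on the loss

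$$
\frac1n\sum_{i=1}^n\big(Y_i-H(X_i,Z_i)\big)^2. \tag{1}
$$

For a fresh $Z$, the mean of $\widehat H(x_f,Z)$ serves as the point prediction and its law as the estimate of $F(\cdot\mid x_f)$.

Their analysis treats $Z_i$ as the latent variable in a representation $Y_i=H_0(X_i,Z_i)$. A simulated $Z$, however, is independent of $(X,Y)$, so that

$$
\mathbb E\big(Y-H(X,Z)\big)^2=\mathbb E\big(Y-m(X)\big)^2+\mathbb E\big(H(X,Z)-m(X)\big)^2 .
$$

The population minimizer ignores $z$, and any lasting dependence of $\widehat H$ on $z$ comes from overfitting. Nevertheless, $p$ matters in their simulations. In their Model-2 with the Adam optimizer, the error of the point prediction falls from 1.608 at $p=1$ to 0.412 at $p=10$. We therefore ask what the noise inputs do, and how many should be used.

We answer these questions for networks that overfit completely. A very wide ReLU network, trained by gradient flow until (1) vanishes, approximates the minimum norm interpolant for its neural tangent kernel (NTK); see Jacot et al. (2018) and Li et al. (2024). For noisy data in fixed dimension, interpolants of this type are inconsistent (Rakhlin and Zhai, 2019; Buchholz, 2022; Haas et al., 2023). Noise inputs change this conclusion. Assume a design density bounded above and below, and take $Z$ uniform on $[0,1]^p$.

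1. **The point prediction is optimal.** Averaging over $z$ turns the interpolant into a smoother with bandwidth $n^{-1/(d+p)}$. It is consistent for every $p\ge1$ when $\mathbb EY^2<\infty$. With bounded conditional variance, it is minimax rate optimal for Sobolev smoothness $p/2$ (Theorem 3.1).
2. **The generator has a different limit from the intended one.** The law of $\widehat H(x,Z)$ converges to that of $m(x)+\sum_jw_j\varepsilon_j$. The $\varepsilon_j$ are independent regression errors at $x$, and the law of the weights depends only on $d+p$. For bounded, nondegenerate responses this is never $F(\cdot\mid x)$ (Theorem 3.2).
3. **The intervals can be repaired.** For bounded responses whose conditional density is smooth in $x$, applying the same procedure to indicators estimates $F$ at the minimax rate (Theorem 4.1). With $p\ge2$ and more smoothness, the point prediction is asymptotically normal at every point, and a bootstrap captures its variability (Theorem 4.2).

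Several earlier methods reconcile interpolation with optimal rates. Belkin et al. (2019) use a singular Nadaraya–Watson kernel with a tuned bandwidth. Haas et al. (2023) add a narrow spike, depending on $n$, to the kernel. Here the kernel is that of an ordinary ReLU network and does not change with $n$. Unlike their estimators, our averaged prediction does not itself interpolate; only the trained network does.

In linear regression, appending a diverging number of noise covariates imitates a ridge penalty (Kobak et al., 2020; Liao et al., 2023). Our mechanism works with $p$ fixed and a single fit. It is closer to the marginal integration of Linton and Nielsen (1995). To our knowledge, even consistency was not known in this setting. Rates for neural conditional generators are available under the energy loss (Chai et al., 2026; Chen et al., 2026), with a network size tuned to the sample size.

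Our results concern the kernel regime and do not cover feature learning. In particular, they lie outside the assumption of Wu and Politis (2024) that the pseudo-dimension is below $n$.

Section 2 describes the procedure and the assumptions. Section 3 treats the point prediction and the generator, Section 4 treats prediction intervals, and Section 5 concludes. Appendix A contains complementary lemmas, and Appendix B contains the proofs.

## 2 Model-free prediction with an interpolating network

### 2.1 The procedure

We make the following assumptions on the data and the reference variables.

- **A1** The set $\mathcal X\subset\mathbb R^{d_0}$ has dimension $d\ge1$. It is either $[0,1]^d$, with $d_0=d$, or a compact $C^\infty$ submanifold without boundary. The law $P_X$ has a density with respect to volume on $\mathcal X$ that is bounded above and away from zero. Moreover, $\mathbb EY^2<\infty$.
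- **A2** The $Z_i$ are i.i.d. uniform on $[0,\lambda]^p$ and independent of the data. The integer $p\ge1$ is fixed, and $\lambda=\lambda_n\in\{1,\frac12,\frac14,\dots\}$ satisfies $\lambda\ge n^{-\gamma}$ for a fixed $\gamma<1/d$.

The main case is $\lambda=1$. Smaller values are needed only when $2\beta$ is not an integer. Put

$$
U_i=(X_i,Z_i),\qquad D=d+p,\qquad s=\frac{D+1}2,\qquad h=\Big(\frac{\lambda^p}{n}\Big)^{1/D},\qquad v=\frac1{nh^d}. \tag{2}
$$

Let $K$ be a kernel on $\mathcal U=\mathcal X\times[0,1]^p$, with reproducing kernel Hilbert space (RKHS) $\mathcal K$ and norm $\|\cdot\|$. For $y\in\mathbb R^n$, let $Iy=\sum_iy_i\chi_i$ be the function of least norm with $(Iy)(U_i)=y_i$ for all $i$. Write

$$
Af(x)=\lambda^{-p}\int_{[0,\lambda]^p}f(x,z)\,dz .
$$

The fitted generator and the DLMF point prediction are

$$
\widehat H=I(Y_1,\dots,Y_n),\qquad \widehat m(x)=A\widehat H(x)=\sum_{i=1}^nW_i(x)Y_i,\qquad W_i=A\chi_i. \tag{3}
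$$

We treat Monte Carlo averages and bootstrap distributions as exact.

### 2.2 The kernel of a wide ReLU network

Let $N=d_0+p$, and let $\mathcal B\subset\mathbb R^N$ be a closed ball containing $\mathcal U$. We write $H^\beta$ for the $L^2$ Sobolev space of order $\beta$.

- **A3** The kernel $K$ is defined on $\mathcal B$, and its RKHS there is $H^{(N+1)/2}(\mathcal B)$, with an equivalent norm.
- **A4** There are a smooth embedding $\Psi$ of $\mathcal B$ into a Euclidean space and a smooth function $\omega>0$ with the following property. For
$$K_0(u,u')=\omega(u)\omega(u')e^{-|\Psi(u)-\Psi(u')|},$$
the quadratic form $\sum_ic_i\delta_{u_i}\mapsto\sum_{i,j}c_ic_j(K-K_0)(u_i,u_j)$ extends to a compact form on the dual of $H^{(N+1)/2}(\mathcal B)$.

Rates of convergence require only A3. Assumption A4 says that $K$ resembles a Laplace kernel at small scales, and is used for limit laws. Conditions of this kind appear in the theory of kriging (Kirchner and Bolin, 2022).

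Our main example is the network studied by Li et al. (2024). It is fully connected, with $L\ge2$ hidden ReLU layers and biases in the first and last layers. It has Gaussian initial weights in the NTK parametrization, mirrored so that the initial output is zero. With $\tilde u=(u,1)$ and $\Psi(u)=\tilde u/|\tilde u|$, its NTK is

$$
K(u,u')=1+|\tilde u||\tilde u'|\,\kappa\big(\Psi(u)\cdot\Psi(u')\big),\qquad \kappa=\sum_{r=0}^L\kappa_1^{(r)}\prod_{j=r}^{L-1}\kappa_0\circ\kappa_1^{(j)}. \tag{4}
$$

Here $\kappa_0(t)=1-\arccos(t)/\pi$, $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$, and $\kappa_1^{(r)}$ is the $r$-fold composition.

**Proposition 2.1.** *The Laplace kernel $e^{-|u-u'|}$ and the NTK (4) satisfy A3 and A4.*

**Proposition 2.2.** *Assume A1 and A2, and train the above network by gradient flow on (1). There is a constant $C$ such that, for large $n$, the following holds with probability at least $1-n^{-2}$. If the width is at least $n^C$, then at every time after $n^C$ the network is within $1/n$ of $\widehat H$, uniformly on $\mathcal U$.*

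We state our theorems for (3). By Proposition 2.2, the consistency statements, rates and limit law of Theorems 3.1, 3.2 and 4.1 hold in probability for these finite networks as well.

## 3 Asymptotic analysis of DLMF prediction

### 3.1 Point prediction

The inputs $U_i$ are about $h$ apart, so the fibre $\{x\}\times[0,\lambda]^p$ passes near about $nh^d$ of them. This suggests that $\widehat m$ behaves like a local smoother with bandwidth $h$. The difficulty is that the weights are signed and involve the inverse of the whole kernel matrix. A random design also contains both large holes and very close pairs. Below, $\|\cdot\|_2$ is the norm of $L^2(P_X)$.

**Theorem 3.1.** *Assume A1–A3. There are constants $c,C>0$ such that the following statements hold for large $n$.*

*(a) For every $x\in\mathcal X$,*
$$
\frac{c}{nh^d}\le\mathbb E\sum_{i=1}^nW_i(x)^2\le\frac{C}{nh^d}.
$$

*(b) If $\operatorname{Var}(Y\mid X)\le\sigma^2$ and $\|m\|_{H^\beta(\mathcal X)}\le B$ for some $0<\beta\le s$, then*
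$$
\mathbb E\|\widehat m-m\|_2^2\le C\Big(B^2h^{2\beta}+\frac{\sigma^2+B^2}{nh^d}\Big).
$$
*In particular, if $\lambda=1$ and $p=2\beta$, then*
$$
\mathbb E\|\widehat m-m\|_2^2\le C(\sigma^2+B^2)\,n^{-\frac{2\beta}{2\beta+d}}. \tag{5}
$$

*(c) Without the additional assumptions in (b), $\mathbb E\|\widehat m-m\|_2^2\to0$.*

*The constants depend only on $\mathcal X$, the density bounds, $K$, $p$, $\gamma$ and $\beta$.*

The rate in (5) is the minimax rate (Stone, 1982). For an arbitrary real $\beta>0$, it is obtained by taking $p\ge2\beta$ and $\lambda\asymp n^{-(p-2\beta)/(p(2\beta+d))}$.

**Remark 3.1 (The role of $p$).** Let $\lambda=1$, and suppose that the conditional variance is bounded above and below. By (a) and (b), the risk has exact order $n^{-p/(d+p)}$ for every $m\in H^{p/2}$. Each additional noise coordinate therefore improves the rate until $p$ reaches twice the smoothness. The exponent involves the intrinsic dimension $d$, although neither the network nor the rule $p=2\beta$ uses $d$ or $\mathcal X$.

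### 3.2 The limit of the generator

Let $\xi_1,\xi_2,\dots$ be the points of a homogeneous Poisson process in $\mathbb R^D$, ordered by distance from the origin. Let $w^{(k)}$ be the unique minimizer of

$$
J_k(w)=2\sum_{j\le k}w_j|\xi_j|-\sum_{j,l\le k}w_jw_l|\xi_j-\xi_l|\qquad\text{subject to}\quad\sum_{j\le k}w_j=1. \tag{6}
$$

These are the kriging weights for Lévy's Brownian field. They are invariant under dilations, so their law depends only on $D$.

**Theorem 3.2.** *Assume A1–A4 and $\lambda=1$.*

*(a) The limits $w_j=\lim_kw_j^{(k)}$ exist almost surely, and $\mathbb E(\sum_jw_j^2)^{1/2}<\infty$.*

*For a law $\mu$ with mean $\bar\mu$ and finite variance, let $\mathcal T\mu$ be the law of $\bar\mu+\sum_jw_j(\eta_j-\bar\mu)$, where the $\eta_j$ are i.i.d. from $\mu$ and independent of $w$.*

*(b) Let $\mu_x$ be the law of $Y$ given $X=x$. For every bounded Lipschitz function $\phi$,*
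$$
\mathbb E\int\Big(\int_{[0,1]^p}\phi\big(\widehat H(x,z)\big)\,dz-\int\phi\,d\mathcal T\mu_x\Big)^2P_X(dx)\longrightarrow0 .
$$

*(c) If $\mu$ has compact support and is not a point mass, then $\mathcal T\mu\ne\mu$.*

No continuity of $x\mapsto\mu_x$ is required. The transform $\mathcal T$ does not depend on the depth, the design density or the point $x$.

**Remark 3.2.** Nakkiran and Bansal (2020) observed that interpolating classifiers often behave like samplers from the conditional law. Theorem 3.2 shows how much of this survives in the present regression setting. If $Y=m(X)+\sigma(X)\varepsilon$ with $\varepsilon$ independent of $X$, the limit is the law of $m(x)+\sigma(x)\sum_jw_j\varepsilon_j$. The generator thus has the correct centre, and its spread is proportional to $\sigma(x)$. By (c), it is still not a consistent sampler for bounded, nondegenerate errors.

## 4 Pertinent prediction interval

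### 4.1 A consistent generator

The interpolant blends neighbouring responses, which preserves their mean but distorts their law. We can avoid the distortion by the classical device of regressing indicators (Hall et al., 1999). Consider the following assumption.

- **A5($\beta$)** We have $|Y|\le M$ for a known $M$, and there is a conditional density with $\int\|f_{Y|X}(y\mid\cdot)\|_{H^\beta(\mathcal X)}\,dy\le B$.

Apply (3) to the responses $\mathbf 1\{Y_i\le t\}$, keeping the inputs $U_i$. This takes at most $n$ nontrivial fits and gives

$$
\widehat F(t\mid x)=\sum_iW_i(x)\mathbf 1\{Y_i\le t\},\qquad \widehat G(x,\tau)=\inf\{t\in[-M,M]:\widehat F(t\mid x)\ge\tau\},
$$

with $\inf\emptyset=M$. The new generator is $\widehat G(x,V)$, where $V$ is uniform on $[0,1]$. Put $\Delta(x)=\sup_t|\widehat F(t\mid x)-F(t\mid x)|$.

**Theorem 4.1.** *Assume A1–A3 and A5($\beta$) with $0<\beta\le s$. For large $n$,*
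$$
\mathbb E\|\Delta\|_2^2\le C(1+B^2)\Big(h^{2\beta}+\frac1{nh^d}\Big).
$$
*The law of $\widehat G(x,V)$ is within $\Delta(x)$ of $\mu_x$ in Kolmogorov distance. Given the training sample and $X_f=x$, the interval $[\widehat G(x,\alpha/2),\widehat G(x,1-\alpha/2)]$ has coverage within $2\Delta(x)$ of $1-\alpha$, simultaneously for all $\alpha\in(0,1)$.*

For $\lambda=1$ and $p=2\beta$, the bound is again of order $n^{-2\beta/(2\beta+d)}$. This is minimax for estimating $F$ when $B$ is large enough. Indeed, mixtures of the uniform laws on $[-M,0]$ and $[0,M]$ embed binary regression with smoothness $\beta$ into A5($\beta$).

### 4.2 The algorithm and its theoretical foundation

The predictive root decomposes as

$$
R_f=Y_f-\widehat m(x_f)=\epsilon_f+e_f,\qquad \epsilon_f=Y_f-m(x_f),\qquad e_f=m(x_f)-\widehat m(x_f).
$$

A bootstrap PI is called *pertinent* if it reproduces the law of $\epsilon_f$, the law of $e_f$ on its own smaller scale, and the independence of the two (Politis, 2015; Wang and Politis, 2021). We use this notion conditionally on the inputs $U_1,\dots,U_n$, so the scale of $e_f$ may depend on them.

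**Algorithm 1 (Pertinent PI at $x_f$).**

1. Simulate $Z_1,\dots,Z_n$, and compute $\widehat m$ and $\widehat G$.
2. Draw independent uniforms $V_1^*,\dots,V_n^*,V_f^*$. Set $Y_i^*=\widehat G(X_i,V_i^*)$ and $Y_f^*=\widehat G(x_f,V_f^*)$.
3. Refit (3) to the pairs $(U_i,Y_i^*)$ to obtain $\widehat m^*$.
4. Set $R_f^*=\epsilon_f^*+e_f^*$, where $\epsilon_f^*=Y_f^*-\widehat m(x_f)$ and $e_f^*=\mathbb E^*\widehat m^*(x_f)-\widehat m^*(x_f)$.
5. Return the interval between the $\alpha/2$ and $1-\alpha/2$ bootstrap quantiles of $\widehat m(x_f)+R_f^*$.

Here $\mathbb P^*$ and $\mathbb E^*$ are conditional on the training sample. The algorithm follows that of Wu and Politis (2024), except for the generator and the centring in Step 4.

**Theorem 4.2.** *Assume A1–A4 and A5($s$), with $\lambda=1$ and $p\ge2$. Use the version of the conditional density that is continuous in $x$, and let $\sigma^2(x)$ be its variance. Fix any $x_f\in\mathcal X$, and put $a_n=\big(\sum_iW_i(x_f)^2\sigma^2(X_i)\big)^{-1/2}$.*

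*Then $a_n$ has exact order $n^{p/(2(d+p))}$ in probability, and each of*
$$
\sup_t\big|\mathbb P^*(\epsilon_f^*\le t)-\mathbb P(\epsilon_f\le t)\big|,
$$
$$
\sup_t\big|\mathbb P(a_ne_f\le t\mid U_1,\dots,U_n)-\Phi(t)\big|,\qquad \sup_t\big|\mathbb P^*(a_ne_f^*\le t)-\Phi(t)\big|
$$
*tends to zero in probability, where $\Phi$ is the standard normal distribution function. The two components of each root are conditionally independent. The interval of Algorithm 1 is therefore pertinent, and its coverage given the training sample and $X_f=x_f$ tends to $1-\alpha$ in probability.*

The required smoothness $s$ exceeds $p/2$. As in classical undersmoothing, this makes the bias negligible against the standard deviation.

## 5 Conclusion

For interpolating networks in the kernel regime, under A1–A3, simulated reference variables act as a bandwidth. Their number sets the exponent of the risk, and $p=2\beta$ gives the minimax rate without knowledge of the intrinsic dimension. Resampling them does not in general reproduce the conditional law. Under the smoothness conditions of Section 4, fitting indicators does reproduce it and leads to pertinent intervals. We have not treated feature learning, Gaussian reference variables, or design densities that vanish.

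## Appendix A: Complementary lemmas

We assume A1–A3 and take $n$ large. The symbols $\lesssim$ and $\asymp$ hide constants as in Theorem 3.1. From (2) and A2,

$$
nh^D=\lambda^p,\qquad v=(h/\lambda)^p\ge1/n,\qquad h\ge1/n,\qquad \lambda/h\ge n^{(1-\gamma d)/D}.
$$

Cover $\mathcal X$ by finitely many smoothly embedded copies of $[0,1]^d$, so that any two sufficiently close points lie in a common one. Each copy gives a chart $[0,1]^D$ of $\mathcal U$, in which distances are comparable to ambient distances. In a chart, the law $P_U$ of $U_1$ lives on $\Omega=[0,1]^d\times[0,\lambda]^p$, where $n\,dP_U\asymp h^{-D}du$.

For a cube $Q$ in a chart, let $|f|_{s,Q}$ be the top-order Sobolev seminorm. We use the Slobodeckij seminorm when $s$ is not an integer. Since $2s-D=1$, rescaling a cube of side $\ell$ to the unit cube multiplies $|f|_{s,Q}^2$ by $\ell$. By A3 and the trace theorem, $\mathcal K=H^s(\mathcal U)$ with equivalent norms. Hence

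$$
\sum_Q|f|_{s,Q}^2\lesssim\|f\|^2 \tag{A.1}
$$

for any family of cubes with bounded overlap.

Fix $\psi\in C_c^\infty(\mathbb R^p)$ equal to one on $[0,1]^p$. For $g\in H^s(\mathcal X)$, put $\bar g(x,z)=g(x)\psi(z/\lambda)$. Then $A\bar g=g$, $\bar g(U_i)=g(X_i)$, and

$$
\|\bar g\|^2\lesssim\lambda^p\big(\|g\|_{H^s}^2+\lambda^{-2s}\|g\|_2^2\big). \tag{A.2}
$$

For a finite set $S=\{u_i\}\subset\mathcal U$ with at least two points, put

$$
q_i=\min_{j\ne i}|u_i-u_j|,\qquad \rho(u)=\operatorname{dist}(u,S),\qquad \mathcal K_S=\{f\in\mathcal K:f|_S=0\}.
$$

Let $k_u\in\mathcal K_S$ represent evaluation at $u$ on $\mathcal K_S$, and let $\Gamma(u)=k_u(u)=\|k_u\|^2$. Thus $\Gamma(u)$ is the maximum of $f(u)^2$ over the unit ball of $\mathcal K_S$. It is also the squared distance from $K(u,\cdot)$ to the span of the $K(u_i,\cdot)$. The nearest point of that span is $\sum_i\chi_i(u)K(u_i,\cdot)$.

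The first lemma uses the bump functions familiar from Rakhlin and Zhai (2019) and Buchholz (2022).

**Lemma A.1.** *For every such $S$ and all vectors $y$ and $c$,*
$$
\|Iy\|^2\lesssim\sum_i\frac{y_i^2}{q_i},\qquad \sum_ic_i^2q_i\lesssim\Big\|\sum_ic_iK(u_i,\cdot)\Big\|^2,\qquad \Gamma(u)\asymp\rho(u).
$$

*Proof.* Take a smooth $\varphi$ on $\mathbb R^N$, supported in the ball of radius $1/4$, with $\varphi(0)=1$. The bumps $\varphi((\cdot-u_i)/q_i)$ have disjoint supports and squared $H^{(N+1)/2}$ norms $O(1/q_i)$. For disjointly supported functions, the squared norm of the sum is at most twice the sum of the squared norms. In the Slobodeckij integral, this holds because each pair of points involves at most two summands. The first bound follows by minimality of $Iy$.

Pairing $\sum_ic_iK(u_i,\cdot)$ with $Iy$, for $y_i=c_iq_i$, gives the second bound. A single bump of radius $\rho(u)/4$ at $u$ gives $\Gamma\gtrsim\rho$. The embedding $H^{(N+1)/2}\subset C^{1/2}$ gives $\Gamma\lesssim\rho$. ∎

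The next lemma is the main estimate. Its local step is a sampling inequality as in Narcowich et al. (2005), applied on cubes of varying size as in Krieg and Sonnleitner (2024). Large holes occupy a small part of *every* fibre, and this is why no logarithm is lost. Write

$$
\mathcal E(f)=\|f\|^2+\sum_if(u_i)^2/q_i .
$$

**Lemma A.2.** *Let $S$ consist of $n$ or $n-1$ independent draws from $P_U$. There is an event $\mathcal G$, preserved when points are added, with $\mathbb P(\mathcal G^c)\le e^{-c\log^2n}$. On $\mathcal G$ we have $\rho\lesssim h\log^2n$ throughout the support of $P_U$. Put $\Theta=1$ on $\mathcal G$ and $\Theta=n^2$ otherwise. Then, for all $f\in\mathcal K$,*
$$
\sup_x\big(A|f|(x)\big)^2\lesssim\Theta\,hv\,\mathcal E(f), \tag{A.3}
$$
$$
\big\|A|f|\big\|_2^2\lesssim\Theta\,\frac hn\,\mathcal E(f). \tag{A.4}
$$

*Proof.* It suffices to work in one chart.

*Step 1: one cube.* Fix a large power of two $b$. Call a cube *full* if each of its $b^D$ congruent subcubes meets $S$. By Markov's inequality for polynomials, $b$ can be chosen so that $\sup_Q|\Pi|\le2\max_{S\cap Q}|\Pi|$ for every full cube $Q$ and every polynomial $\Pi$ of degree less than $s$.

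Let $Q$ have side $\ell_Q$. The Bramble–Hilbert lemma, valid also for fractional orders (Dupont and Scott, 1980), and Sobolev embedding give such a polynomial with $\sup_Q|f-\Pi|^2\lesssim\ell_Q|f|_{s,Q}^2$. In a full cube every point has $q_i\lesssim\ell_Q$. Hence

$$
\ell_Q^{-1}\sup_Qf^2\lesssim|f|_{s,Q}^2+\sum_{u_i\in Q}f(u_i)^2/q_i. \tag{A.5}
$$

*Step 2: the event.* Call a dyadic cube of side $\ell\le\lambda$ in $\Omega$ *porous* if one of its $(2b)^D$ congruent subcubes misses $S$. A *column* consists of the $(\lambda/\ell)^p$ cubes of side $\ell$ above one dyadic cube of $[0,1]^d$. For a large constant $R_0$, let $\mathcal G$ be the event that:

- no cube of side at least $h\log^2n$ is porous;
- for $R_0h\le\ell\le h\log^2n$, at most a fraction $(h/\ell)^{D+2}$ of each column is porous.

Any $j$ specified disjoint subcubes of side $\ell/(2b)$ are all empty with probability at most $e^{-cj(\ell/h)^D}$. A union bound handles the first condition. For the second, put $k=(\lambda/\ell)^p$ and $j=\lceil k(h/\ell)^{D+2}\rceil$. A given column fails with probability at most

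$$
\binom kj(2b)^{Dj}e^{-cj(\ell/h)^D}\le\Big[e(2b)^D(\ell/h)^{D+2}e^{-c(\ell/h)^D}\Big]^j\le e^{-j}.
$$

Here $j$ is at least a positive power of $n$, and there are polynomially many columns. This proves the probability bound. The first condition also gives the bound on $\rho$.

*Step 3: a partition.* On $\mathcal G$, all dyadic cubes of side $\lambda$ are full. Starting from them, split a cube whenever all its children are full. The process ends in a partition of $\Omega$ into cubes that are both full and porous. Summing (A.5) over this partition and using (A.1), we get

$$
\sum_Q\ell_Q^{-1}\sup_Qf^2\lesssim\mathcal E(f).
$$

Let $\sum_{Q\mid x}$ denote the sum over the cubes that partition the fibre above $x$. The definition of $\mathcal G$ gives, for $0\le t\le D+1$ and every $x$,

$$
\sum_{Q\mid x}(\ell_Q/\lambda)^p(\ell_Q/h)^t\le R_0^{D+1}+\sum_{\text{dyadic }\ell\ge R_0h}h/\ell\lesssim1. \tag{A.6}
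$$

Now $A|f|(x)\le\sum_{Q\mid x}(\ell_Q/\lambda)^p\sup_Q|f|$. The Cauchy–Schwarz inequality and (A.6) with $t=p+1$ bound its square by $C\lambda^{-p}h^{p+1}\mathcal E(f)$, which is (A.3). With $t=D+1$ we obtain instead

$$
\big(A|f|(x)\big)^2\lesssim\lambda^{-p}h^{D+1}\sum_{Q\mid x}\ell_Q^{-d-1}\sup_Qf^2 .
$$

Integration over $x$ gives (A.4). Outside $\mathcal G$, both bounds follow from $\sup|f|\lesssim\|f\|$. ∎

For the full sample, $\mathbb P(q_i\le t\mid U_i)\lesssim(t/h)^D$. Since $D\ge2$, the conditional mean of $(h/q_i)^{7/4}$ is bounded. Moreover, $\Theta$ is at most its value for the sample without $U_i$, and that value has bounded moments of every order. Hölder's inequality gives

$$
\mathbb E\big[\Theta\,(h/q_i)^t\mid U_i\big]\lesssim1,\qquad 0\le t\le3/2. \tag{A.7}
$$

Lemma A.1 gives $\mathcal E(Ie)\lesssim\sum_ie_i^2/q_i$. So (A.4) and (A.7) yield the stability bound

$$
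\mathbb E\big\|A|Ie|\big\|_2^2\lesssim\mathbb Ee_1^2\qquad\text{whenever the pairs }(U_i,e_i)\text{ are i.i.d.} \tag{A.8}
$$

Close pairs are handled by a Hardy inequality, proved by the maximal function method (Hajłasz, 1999). Put $\nu=3D/2$, so that $\nu>2$ and $D<\nu<2D$.

**Lemma A.3.** *On $[0,1]^D$, the space $H^s$ embeds compactly in $W^{1,\nu}$. If $r\in H^s$ vanishes on a nonempty set $T\subset[0,1]^D$, then*
$$
\big\|r/\operatorname{dist}(\cdot,T)\big\|_{L^\nu}\le C\|r\|_{W^{1,\nu}},
$$
*where $C$ does not depend on $T$.*

*Proof.* The critical Sobolev exponent of $H^{s-1}$ is $2D$, which gives the first claim. Extend $r$ to $W^{1,\nu}(\mathbb R^D)$ and fix $D<\nu'<\nu$. Morrey's inequality gives

$$
|r(u)-r(u')|\lesssim|u-u'|\big(\mathcal M|\nabla r|^{\nu'}(u)\big)^{1/\nu'},
$$

where $\mathcal M$ is the Hardy–Littlewood maximal operator. Take the infimum over $u'\in T$, and use that $\mathcal M$ is bounded on $L^{\nu/\nu'}$. ∎

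Under A4, let $\|\cdot\|_0$ be the RKHS norm of $K_0$ on $\mathcal U$. By the trace theorem, $K_0$ also satisfies A3. The two squared dual norms differ by a compact form. The same is then true of $\|\cdot\|^2$ and $\|\cdot\|_0^2$, because the inverse of an invertible compact perturbation of the identity is again such a perturbation. Consequently:

$$
\text{along a weakly null sequence in }\mathcal K\text{ or }\mathcal K^*,\text{ the two squared norms differ by }o(1). \tag{A.9}
$$

The last lemma is a form of the screening effect in kriging (Stein, 2002) that is uniform over point sets.

**Lemma A.4.** *Assume A4. For each $\epsilon>0$ there are $R\ge1$ and $\rho_0>0$ such that the following holds whenever $\sup_{\mathcal U}\rho\le\rho_0$.*

*(i) On $\mathcal K_S$, the norms $\|\cdot\|$ and $\|\cdot\|_0$ agree up to a factor $1+\epsilon$.*

*(ii) Let $u\notin S$, and let $g\in\mathcal K$ vanish at all points of $S$ within distance $R\rho(u)$ of $u$. Then some $f\in\mathcal K_S$, supported within that distance of $u$, satisfies $f(u)=g(u)$ and $\|f\|\le(1+\epsilon)\|g\|_0$.*

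*Proof.* Unit vectors of $\mathcal K_S$ are bounded by $C\sqrt{\rho_0}$ on $\mathcal U$. Any sequence of them with $\rho_0\to0$ is therefore weakly null, and (A.9) gives (i).

For (ii), add a dummy coordinate if necessary, so that $\Psi$ maps into $\mathbb R^{2t-1}$ for an integer $t$. On this space, the squared RKHS norm of the Laplace kernel is a constant multiple of $\sum_{j\le t}\binom tj\|\nabla^j\cdot\|_{L^2}^2$. Write $g=\omega\cdot(g^\circ\circ\Psi)$, where $g^\circ$ has Laplace norm $\|g\|_0$. Translate so that the point of $S$ nearest to $u$ is mapped to the origin. Then $g^\circ(0)=0$ and $|\Psi(u)|\asymp\rho(u)$.

The classical weighted Hardy inequality states that

$$
\int|\xi|^{-2a}\varphi^2\le C\int|\xi|^{2-2a}|\nabla\varphi|^2
$$

when $2a$ is less than the dimension. It also holds when $2a$ exceeds the dimension by one, provided $\varphi(0)=0$. Iterating it gives

$$
\big\||\xi|^{j-t}\nabla^jg^\circ\big\|_{L^2}\lesssim\|\nabla^tg^\circ\|_{L^2},\qquad 0\le j<t. \tag{A.10}
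$$

Take a smooth $\theta:\mathbb R\to[0,1]$ that equals one on $(-\infty,0]$ and zero on $[1,\infty)$. For $J\ge1$, put $\zeta(\xi)=\theta\big(J^{-1}\log(|\xi|/|\Psi(u)|)\big)$. Then $|\nabla^j\zeta|\lesssim J^{-1}|\xi|^{-j}$ for $1\le j\le t$. For small $\rho_0$, the support of $\zeta$ lies in the unit ball.

By Leibniz's rule and (A.10), the Laplace norm of $\zeta g^\circ$ is at most $(1+C/J)\|g\|_0$. Set $f=\omega\cdot((\zeta g^\circ)\circ\Psi)$ and $R=Ce^J$. This function has the required zeros, support and value at $u$. Choose $J$ large, then $\rho_0$ small, and apply (i) with a smaller $\epsilon$. ∎

## Appendix B: Proofs

### Proof of Proposition 2.1

The Fourier transform of $e^{-|u|}$ is a multiple of $(1+|\xi|^2)^{-(N+1)/2}$. This gives A3 for the Laplace kernel, and A4 holds with $K_0=K$.

On the sphere $\mathbb S^N$, consider the kernels $\kappa(\xi\cdot\xi')$ and $\Lambda(\xi,\xi')=e^{-|\xi-\xi'|}$. Let $\tau_k$ and $\tau_k'$ be their eigenvalues on harmonics of degree $k$. By Bietti and Bach (2021, Theorem 1 and Corollary 3), each of $k^{N+1}\tau_k$ and $k^{N+1}\tau_k'$ has a positive limit along even $k$ and a positive limit along odd $k$.

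The power series of $\kappa$ has nonnegative coefficients. By these asymptotics, infinitely many coefficients of each parity are positive. The kernel $(\xi\cdot\xi')^j$ has a positive eigenvalue in every degree $k\le j$ of the same parity as $j$. Hence every $\tau_k$ is positive, and the RKHS of $\kappa$ is $H^{(N+1)/2}(\mathbb S^N)$. The same is true of $\Lambda$, by the trace theorem.

The map $\Psi$ is a diffeomorphism from $\mathcal B$ onto a compact subset of an open hemisphere. Composition with $\Psi$, multiplication by $|\tilde u|$ and the addition of constants preserve the Sobolev space. This proves A3.

Next, $\tau_k/\tau_k'=c_0+(-1)^kc_1+o(1)$ with $c_0>0$. Thus

$$
\kappa(\xi\cdot\xi')-c_0\Lambda(\xi,\xi')-c_1\Lambda(\xi,-\xi')
$$

has eigenvalues $o(\tau_k')$ and defines a compact form on the dual Sobolev space. On $\Psi(\mathcal B)\times\Psi(\mathcal B)$ the kernel $\Lambda(\xi,-\xi')$ is smooth, so it too defines a compact form. The constant kernel has rank one. Therefore A4 holds with $\omega(u)=\sqrt{c_0}\,|\tilde u|$. ∎

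### Proof of Proposition 2.2

Let $\lambda_{\min}$ be the least eigenvalue of the kernel matrix, and let $\mathbf Y$ be the vector of responses. We use the following result of Li et al. (2024). Suppose that the width exceeds a polynomial in $n$, $1/\lambda_{\min}$, $|\mathbf Y|$, $1/\epsilon$ and $\log(1/\eta)$. Then, with probability at least $1-\eta$, the network stays within $\epsilon$ of kernel gradient flow, uniformly in time and on a given bounded set.

At time $t$, kernel gradient flow is within $e^{-ct\lambda_{\min}/n}|\mathbf Y|\lambda_{\min}^{-1/2}$ of $\widehat H$ in $\mathcal K$. Lemma A.1 gives $\lambda_{\min}\gtrsim\min_iq_i$. Outside an event of probability $O(n^{-3})$, we have $\min_iq_i\ge h/n^2\ge n^{-3}$ and $|\mathbf Y|\le n^2$. Take $\epsilon=1/(2n)$ and $\eta=n^{-3}$. ∎

### Proof of Theorem 3.1

*Upper bound in (a).* Fix $x$ and write $W_i=W_i(x)$. Apply (A.3) to $f=Iy$ with $y_i=W_iq_i$. By Lemma A.1,

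$$
\sum_iW_i^2q_i\lesssim\Theta hv. \tag{B.1}
$$

It remains to remove the factor $q_i/h$, which may be small.

Let $S=\{U_1,\dots,U_{n-1}\}$, and let $\rho$, $k_u$ and $\Gamma$ refer to this set. Let $r\in\mathcal K_S$ represent the functional $f\mapsto Af(x)$ on $\mathcal K_S$. By (A.3),

$$
\|r\|^2\lesssim\Theta_Shv, \tag{B.2}
$$

where $\Theta_S$ is the value of $\Theta$ for $S$. The function of least norm that vanishes on $S$ and equals one at $U_n$ is $\chi_n=k_{U_n}/\Gamma(U_n)$. Therefore

$$
W_n=\frac{r(U_n)}{\Gamma(U_n)},\qquad |W_n|\asymp\frac{|r(U_n)|}{\rho(U_n)}. \tag{B.3}
$$

Since $q_n=\rho(U_n)$, exchangeability and (B.1) give

$$
\mathbb E\sum_iW_i^2\asymp n\,\mathbb E\int\frac{r^2}{\rho^2}\,dP_U,\qquad n\,\mathbb E\int\frac{r^2}{\rho}\,dP_U\lesssim hv. \tag{B.4}
$$

The region $\{\rho>h\}$ thus contributes $O(v)$ to the first expression.

For the remaining region, take a dyadic number $\ell\in[C_1h,2C_1h)$ with $C_1$ large. A *block* is a cube of side $2\ell$ in the set $\Omega$ of some chart that has vertices on the grid of mesh $\ell$ and contains a point of $S$. Blocks have bounded overlap, and $\rho\lesssim h$ on each of them. Every $u$ with $\rho(u)\le h$ shares a block with its nearest point of $S$.

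Let $r_Q$ be the function $r/h$ on a block $Q$, rescaled to the unit cube. Its squared norm $E_Q=\|r_Q\|_{H^s}^2$ satisfies

$$
E_Q\lesssim\frac1h\Big(n\int_Q\frac{r^2}{\rho}\,dP_U+|r|_{s,Q}^2\Big).
$$

By (A.1), (B.2) and (B.4),

$$
\mathbb E\sum_QE_Q\lesssim v. \tag{B.5}
$$

Lemma A.3, applied in each block, gives

$$
n\int_{\{\rho\le h\}}\Big|\frac r\rho\Big|^t\,dP_U\lesssim\sum_Q\|r_Q\|_{W^{1,\nu}}^t,\qquad t\in\{2,\nu\}. \tag{B.6}
$$

For $t=2$ the right side is at most $C\sum_QE_Q$. This proves the upper bound.

*Lower bound in (a).* Let $g$ be a smooth bump on $\mathcal X$ of radius $Rh$ with $g(x)=1$, where $R$ is a large constant. Then $\|g\|_2^2\lesssim(Rh)^d$, and (A.2) gives $\|\bar g\|^2\lesssim\lambda^p(Rh)^{-p-1}$.

The difference between $\bar g$ and its interpolant vanishes on the sample and has norm at most $\|\bar g\|$. On $\mathcal G$, (A.3) therefore gives

$$
\Big|1-\sum_iW_ig(X_i)\Big|^2\lesssim hv\lambda^p(Rh)^{-p-1}=R^{-p-1}.
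$$

For $R$ large it follows that, on $\mathcal G$,

$$
\sum_iW_i^2\cdot\sum_ig(X_i)^2\ge\frac14. \tag{B.7}
$$

Since $\mathbb E\sum_ig(X_i)^2\lesssim1/v$, Markov's inequality completes the proof of (a).

*Part (b).* Given the inputs, the errors $Y_i-m(X_i)$ are independent and centred. By (a), they contribute at most $C\sigma^2v$ to the risk.

For the bias, truncate $m$ at frequency $1/h$. Use Laplace–Beltrami eigenfunctions on a manifold, and the Fourier transform of an extension on the cube. This gives $g\in H^s(\mathcal X)$ with

$$
\|m-g\|_2\lesssim h^\beta\|m\|_{H^\beta},\qquad \|g\|_{H^s}\lesssim h^{\beta-s}\|m\|_{H^\beta}.
$$

Apply (A.4) to the difference between $\bar g$ and its interpolant. By (A.2) and the identity $h\lambda^p/n=h^{2s}$,

$$
\mathbb E\Big\|g-\sum_ig(X_i)W_i\Big\|_2^2\lesssim h^{2s}\|g\|_{H^s}^2+(h/\lambda)^{2s}\|g\|_2^2 .
$$

Note that $(h/\lambda)^{2s}\le v$. Applying (A.8) to $e_i=(m-g)(X_i)$, we conclude that

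$$
\mathbb E\Big\|m-\sum_im(X_i)W_i\Big\|_2^2\lesssim(h^{2\beta}+v)\|m\|_{H^\beta}^2 \tag{B.8}
$$

for every $m\in H^\beta$. This proves (b).

*Part (c).* Write $Y_i=G(X_i,V_i)$, where the $V_i$ are uniform and independent of the inputs. Approximate $G$ in $L^2(P_X\otimes dV)$ by a smooth function $G'$, and put $Y_i'=G'(X_i,V_i)$. Part (b) applies to $Y'$, and $h,v\to0$. Replacing $Y$ by $Y'$ changes $m$ by at most $\|G-G'\|_{L^2}$. By (A.8), it changes $\widehat m$ by at most $C\|G-G'\|_{L^2}$ in root mean square, uniformly in $n$. ∎

### Proof of Theorem 3.2

*Step 1: the local point process.* Fix $u=(x,z)$ away from the boundary of $\mathcal U$, with $x$ a Lebesgue point of the design density. Almost every $u$ has these properties. Order the inputs as $U_{(1)},U_{(2)},\dots$ by the distance of $\Psi(U_i)$ from $\Psi(u)$, and put

$$
\xi_{j,n}=h^{-1}\big(\Psi(U_{(j)})-\Psi(u)\big).
$$

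By the Poisson limit theorem, these points converge in law to the ordered points $\xi_j$ of a homogeneous Poisson process on a $D$-dimensional tangent plane. For two distinct points $u$, the limits are independent.

By Skorokhod's representation, we may assume that $\xi_{j,n}\to\xi_j$ almost surely for each $j$. By the Borel–Cantelli lemma, $\mathcal G$ holds eventually, so Lemma A.4 is available.

*Step 2: convergence of the weights.* Put $w_j^{(k)}=0$ for $j>k$. We claim that for each $\epsilon>0$ there is a nonrandom $R'\ge3$ such that

$$
\limsup_n\sum_j\big(\chi_{(j)}(u)-w_j^{(k)}\big)^2\,\frac{q_{(j)}}h\le\epsilon|\xi_1|\qquad\text{if }k\ge2\text{ and }|\xi_{k+1}|>R'|\xi_1|. \tag{B.9}
$$

Let $J_k^*\le2|\xi_1|$ be the minimum in (6). Consider the functional

$$
h^{-1/2}\Big(\delta_u-\sum_jw_j^{(k)}\delta_{U_{(j)}}\Big).
$$

Its coefficients sum to zero. Expanding the exponential shows that its squared dual norm for $K_0$ tends to $\omega(u)^2J_k^*$. It tends to zero on smooth functions, so it is weakly null. By (A.9),

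$$
h^{-1}\Big\|K(u,\cdot)-\sum_jw_j^{(k)}K(U_{(j)},\cdot)\Big\|^2\longrightarrow\omega(u)^2J_k^*. \tag{B.10}
$$

Let $\Gamma_0(u)$ be the quantity $\Gamma(u)$ computed with the kernel $K_0$ and only the first $k$ points. It equals $\omega(u)^2$ times

$$
\min_{w\in\mathbb R^k}\Big\{1-2\sum_jw_je^{-h|\xi_{j,n}|}+\sum_{j,l}w_jw_le^{-h|\xi_{j,n}-\xi_{l,n}|}\Big\}.
$$

This minimum is $O(h)$. The second bound of Lemma A.1, applied to these $k$ points together with $u$, shows that the minimizers stay bounded. For bounded $w$, the expression in braces is $(1-\sum_jw_j)^2+hJ_k(w)+o(h)$. Every limit point of the minimizers therefore has coordinates summing to one, and

$$
\liminf_n\Gamma_0(u)/h\ge\omega(u)^2J_k^*.
$$

Apply Lemma A.4(ii), with tolerance $\epsilon'$, to the extremal function for $\Gamma_0(u)$. Its hypothesis holds eventually if $R'$ is a large multiple of $R$, because $\Psi$ is bi-Lipschitz. For the whole sample we obtain $\Gamma(u)\ge(1+\epsilon')^{-2}\Gamma_0(u)$.

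By Pythagoras' theorem, the squared norm in (B.10) equals

$$
\Gamma(u)+\Big\|\sum_j\big(\chi_{(j)}(u)-w_j^{(k)}\big)K(U_{(j)},\cdot)\Big\|^2 .
$$

The second term is thus at most $(C\epsilon'J_k^*+o(1))h$. Lemma A.1 now gives (B.9).

For each $j$ we have $\liminf_nq_{(j)}/h>0$. So (B.9) implies $\lim_k\limsup_n|\chi_{(j)}(u)-w_j^{(k)}|=0$. Hence $w_j^{(k)}$ and $\chi_{(j)}(u)$ converge to a common limit $w_j$.

*Step 3: the remaining weights.* Let $U\sim P_U$ be independent of the sample. Applying (A.8) with independent standard normal labels gives $\mathbb E\big(\sum_i\chi_i(U)^2\big)^{1/2}\lesssim1$. Fatou's lemma completes the proof of (a).

Next, multiply the normal labels by $\mathbf 1\{q_i\le\eta h\}$. Then (A.4) and (A.7) with $t=3/2$ give

$$
\mathbb E\Big(\sum_{i:\,q_i\le\eta h}\chi_i(U)^2\Big)^{1/2}\lesssim\eta^{1/4}.
$$

We also have

$$
\sum_{j>k}\chi_{(j)}(U)^2\le\frac1\eta\sum_{j>k}\chi_{(j)}(U)^2\,\frac{q_{(j)}}h+\sum_{i:\,q_i\le\eta h}\chi_i(U)^2 .
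$$

The first sum on the right is controlled by (B.9). It follows that, for every $t>0$,

$$
\lim_k\limsup_n\mathbb P\Big(\sum_{j>k}\chi_{(j)}(U)^2>t\Big)=0. \tag{B.11}
$$

*Step 4: proof of (b).* Suppose first that $Y=G(X,V)$ with $G$ smooth, and put $\varepsilon_i=Y_i-m(X_i)$. The interpolant of $\bar m$ differs from $m(x)$ at $u$ by at most $\Gamma(u)^{1/2}\|\bar m\|$, which tends to zero. Hence

$$
\widehat H(u)=m(x)+\sum_j\chi_{(j)}(u)\varepsilon_{(j)}+o_p(1).
$$

By Step 2, the first $k$ terms converge in law to $\sum_{j\le k}w_j(\eta_j-m(x))$, with $\eta_j$ i.i.d. from $\mu_x$. The other terms have conditional variance at most $C\sum_{j>k}\chi_{(j)}(u)^2$, which is controlled by (B.11).

For $z\ne z'$, the first $k$ neighbours of $(x,z)$ and $(x,z')$ are disjoint with probability tending to one, and the two limits are independent. Put $T(x)=\int\phi\,d\mathcal T\mu_x$, and take independent fresh $X_f,Z,Z'$. We have shown that, in $L^1$,

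$$
\mathbb E\big[\phi(\widehat H(X_f,Z))\mid X_f\big]\to T(X_f),
$$
$$
\mathbb E\big[\phi(\widehat H(X_f,Z))\,\phi(\widehat H(X_f,Z'))\mid X_f\big]\to T(X_f)^2 .
$$

Expanding the square proves (b) for smooth $G$.

In general, approximate $G$ in $L^2$ by a smooth $G'$. By (A.8), the first inner integral in (b) changes by at most $C\operatorname{Lip}(\phi)\|G-G'\|_{L^2}$ in root mean square. Coupling the $\eta_j$ through common uniforms, the second changes by at most

$$
\operatorname{Lip}(\phi)\Big(1+\mathbb E\big(\textstyle\sum_jw_j^2\big)^{1/2}\Big)\|G-G'\|_{L^2}.
$$

This proves (b).

*Step 5: proof of (c).* Suppose that $\mathcal T\mu=\mu$, and let $\ell>0$ be the diameter of the support of $\mu$. Given $w$, the support of $\sum_jw_j(\eta_j-\bar\mu)$ has diameter at least $\ell\sum_{j\le k}|w_j|$ for every $k$. Hence $\sum_j|w_j|\le1$ almost surely. Equality of variances gives $\mathbb E\sum_jw_j^2=1$. Together, these force exactly one weight to be nonzero almost surely.

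However, the event $\{|\xi_1+\xi_2|\le|\xi_1|/10,\ |\xi_3|>R'|\xi_1|\}$ has positive probability. On it,

$$
w_1^{(2)}=\frac12+\frac{|\xi_2|-|\xi_1|}{2|\xi_1-\xi_2|}\in[0.5,0.6],\qquad w_2^{(2)}=1-w_1^{(2)},
$$

and $\liminf_nq_{(j)}/h\gtrsim|\xi_1|$ for $j=1,2$. By (B.9), $|w_j-w_j^{(2)}|^2\lesssim\epsilon$ for $j=1,2$. For small $\epsilon$ both weights are nonzero, a contradiction. ∎

### Proof of Theorem 4.1

We have $\Delta\le\Delta_1+\Delta_2$, where

$$
\Delta_1(x)=\sup_t\Big|\sum_iW_i(x)\big(\mathbf 1\{Y_i\le t\}-F(t\mid X_i)\big)\Big|,
$$
$$
\Delta_2(x)=\int\Big|\sum_iW_i(x)f_{Y|X}(y\mid X_i)-f_{Y|X}(y\mid x)\Big|\,dy .
$$

Condition on the inputs and symmetrize $\Delta_1$ with independent signs. After ordering the $Y_i$, the supremum becomes a maximum of partial sums. Doob's inequality gives

$$
\mathbb E\big[\Delta_1(x)^2\mid U_1,\dots,U_n\big]\le16\sum_iW_i(x)^2. \tag{B.12}
$$

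So Theorem 3.1(a) gives $\mathbb E\|\Delta_1\|_2^2\lesssim v$. Minkowski's integral inequality and (B.8) give $\mathbb E\|\Delta_2\|_2^2\lesssim B^2(h^{2\beta}+v)$.

The function $\widehat F(\cdot\mid x)$ is right-continuous, while $F(\cdot\mid x)$ is continuous with $F(-M\mid x)=0$ and $F(M\mid x)=1$. The definition of $\widehat G$ therefore gives

$$
\big|F(\widehat G(x,\tau)\mid x)-\tau\big|\le\Delta(x),\qquad 0<\tau<1 .
$$

This proves the coverage bound. It also gives

$$
\{V<F(t\mid x)-\Delta(x)\}\subset\{\widehat G(x,V)\le t\}\subset\{V\le F(t\mid x)+\Delta(x)\},
$$

which proves the Kolmogorov bound. ∎

### Proof of Theorem 4.2

Here $v=h^p$. Write $W_i=W_i(x_f)$. Theorem 3.1(a) and (B.7) show that $\sum_iW_i^2$ has exact order $v$ in probability.

Since $s>d/2$, A5($s$) makes $x\mapsto f_{Y|X}(\cdot\mid x)$ continuous in $L^1$. Thus $\sigma^2(\cdot)$ is continuous and positive, and so is bounded above and below on $\mathcal X$. This gives the order of $a_n$.

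*Step 1: no weight dominates.* We show that

$$
\max_i|W_i|=o_p(\sqrt v). \tag{B.13}
$$

Use the notation of (B.2)–(B.6) with $x=x_f$, and work on the event $\mathcal G$ for $S=\{U_1,\dots,U_{n-1}\}$. All bounds in this step are uniform on that event.

For $u\notin S$, the function $g=k_u/\sqrt{\Gamma(u)}$ is a unit vector of $\mathcal K_S$. Lemma A.4 gives $f\in\mathcal K_S$, supported within $R\rho(u)$ of $u$, with $f(u)=g(u)$ and $\|f\|\le(1+\epsilon)^2$. Then $\langle f,g\rangle=1$, so $\|f-g\|^2\lesssim\epsilon$ for $\epsilon\le1$.

Since $\rho\lesssim h\log^2n$ everywhere, Lemma A.1 gives $\sup|f|\lesssim\sqrt h\log n$. Hence

$$
|Af(x_f)|\le C_R\,h^{p+1/2}(\log n)^{2p+1}=o(\sqrt{hv}).
$$

By (B.2), $|A(g-f)(x_f)|\lesssim\sqrt{\epsilon hv}$. Now $r(u)=\sqrt{\Gamma(u)}\,Ag(x_f)$, and $\epsilon$ is arbitrary. Therefore

$$
|r(u)|\le o(1)\sqrt{\rho(u)\,hv}\qquad\text{uniformly in }u .
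$$

It follows that $|r|/\rho=o(\sqrt v)$ on $\{\rho>h\}$, and that $\sup|r_Q|=o(\sqrt v)$ on every block. Together with (B.2), this gives $E_Q\lesssim v$. By the compact embedding in Lemma A.3, for every $\eta>0$,

$$
\|r_Q\|_{W^{1,\nu}}\le\eta\sqrt{E_Q}+C_\eta\sup|r_Q| .
$$

Thus $\max_Q\|r_Q\|_{W^{1,\nu}}=o(\sqrt v)$. Since $\nu>2$, (B.6) yields

$$
n\int_{\{\rho\le h\}}|r/\rho|^\nu\,dP_U\le o(v^{\nu/2-1})\sum_QE_Q .
$$

By (B.3), (B.5) and Markov's inequality, for each fixed $t>0$,

$$
n\,\mathbb P\big(|W_n|>t\sqrt v\big)\le n\,\mathbb P(\mathcal G^c)+o(1)=o(1).
$$

A union bound proves (B.13).

*Step 2: the estimation error.* On $\mathcal G$, (A.2) and (A.3) give

$$
\sup_x\Big|g(x)-\sum_iW_i(x)g(X_i)\Big|\lesssim\sqrt{hv}\,\|g\|_{H^s}\qquad\text{for all }g\in H^s(\mathcal X). \tag{B.14}
$$

By A5($s$), $\|m\|_{H^s}\le MB$. So $a_n$ times the conditional bias of $\widehat m(x_f)$ is $O_p(\sqrt h)$.

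Given the inputs, the variables $a_nW_i(Y_i-m(X_i))$ are independent and centred, and their variances sum to one. By (B.13), they are bounded by $2Ma_n\max_i|W_i|=o_p(1)$. The Berry–Esseen inequality proves the assertion about $e_f$.

*Step 3: the bootstrap.* We have $\mathbb P(\min_iq_i\le h^{5/2})\lesssim nh^{3D/2}\to0$. Since (B.1) holds for all $x$ and $p\ge2$, with probability tending to one,

$$
\sup_x\sum_iW_i(x)^2\lesssim h^{p-3/2}\le h^{1/2}.
$$

Changing $Y_i$ changes $\Delta_1(x)$ by at most $|W_i(x)|$. Combine (B.12) with the bounded differences inequality and a union bound. Then $\Delta_1=O_p(h^{1/4}\sqrt{\log n})$ uniformly on $\{X_1,\dots,X_n,x_f\}$. By (B.14), $\sup_x\Delta_2(x)\lesssim B\sqrt{hv}$ on $\mathcal G$. Hence $\Delta$ tends to zero in probability, uniformly on these $n+1$ points.

By Theorem 4.1 and the boundedness of the responses, $\operatorname{Var}^*(Y_i^*)/\sigma^2(X_i)\to1$ in probability, uniformly in $i$. Now

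$$
e_f^*=-\sum_iW_i\big(Y_i^*-\mathbb E^*Y_i^*\big),
$$

so the Berry–Esseen argument of Step 2 proves the assertion about $e_f^*$.

The assertion about $\epsilon_f^*$ follows from $\Delta(x_f)\to0$, $\widehat m(x_f)\to m(x_f)$ and the uniform continuity of $F(\cdot\mid x_f)$. Independence holds because $Y_f$ is independent of the training sample, and $V_f^*$ is independent of $V_1^*,\dots,V_n^*$.

Finally, $\widehat m(x_f)+R_f^*=Y_f^*+e_f^*$. Its bootstrap distribution function converges uniformly, in probability, to the continuous function $F(\cdot\mid x_f)$. This gives the coverage statement. ∎
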